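# Sharp Sample Size Thresholds for Group Splicing with Large Unequal Groups under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Group splicing exchanges groups one for one, although the groups may contain different numbers of variables. We determine how many observations this costs. We assume i.i.d. Gaussian design and noise, a known and large number $s$ of relevant groups, group sizes between $p_{\min}\gg\log J$ and $p_{\max}=O(p_{\min})$, where $J$ is the number of groups, and a lower bound on the signal per variable. When $J$ exceeds a power of $s$ and the signal-to-noise ratio is bounded below, we find the worst-case sample size threshold, with its constant, for every maximum exchange size. For bounded exchanges and no noise, it is $sp_{\max}^2/p_{\min}$ if group scores are divided by group size, and $s(2p_{\max}-p_{\min})$ if they are not. Subtracting a size correction instead is optimal among all descent methods with the same start and exchange size. If exchanges are also judged by residual variance, the threshold falls to the information limit $sp_{\max}$, which exhaustive least-squares search over $s$ groups does not attain in general.

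## 1 Introduction

Suppose that the predictors of a linear regression are partitioned into $J$ groups, so that

$$y=\sum_{j=1}^J X_j\beta_j^*+\varepsilon,\qquad X_j\in\mathbb R^{n\times p_j},$$

and that $s$ of the vectors $\beta^*_j$ are nonzero. Best group subset selection (BGSS) looks for the $s$ groups with the smallest least-squares loss. Zhang et al. [2021] proposed the group-splicing (GSplicing) algorithm for this problem, extending the splicing method of Zhu et al. [2020]. It scores all groups, exchanges at most $C$ low-scoring selected groups for high-scoring unselected ones, and keeps an exchange if the loss falls. Their default is $C=2$.

The algorithm has appeared in two forms. Zhang et al. [2021] divide each score by $p_j$, while the later version [Zhang et al., 2023] does not. Both have recovery guarantees for fixed designs under a sparse Riesz condition, but sufficient conditions cannot say which form is better. They are also demanding. On a Gaussian design with many groups of the largest size, the isometry bound $0.188$ quoted in the later version takes about $247sp_{\max}$ observations. Moreover, the proof in Zhang et al. [2021] exchanges as many groups as are missing, which is generally impossible when $C=2$. The guarantees of Zhu et al. [2024] for ungrouped splicing are likewise given for the largest exchange size.

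Related work does not settle the matter. Huang and Zhang [2010] showed that uneven sizes can hurt the group Lasso. For equal sizes and no noise, Stojnic [2009] computed thresholds for convex recovery, and Donoho et al. [2013] predicted through state evolution that James–Stein message passing approaches the information limit as blocks become long. Single exchanges were analyzed without groups by Jain et al. [2011], and local search for groups was developed by Hazimeh et al. [2021] and Thompson and Vahid [2021]. Gamarnik and Zadik [2022] obstructed local search in ungrouped Gaussian regression through a barrier in the loss as a function of overlap with the truth. We borrow that idea, although our barrier has a different cause and disappears when all sizes are equal.

We ask how unequal groups should be compared in an exchange, and how many observations each choice needs. In the setting of the abstract, stated precisely in Conditions (C1)–(C5), the answers are as follows.

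- We find the thresholds of both forms of GSplicing for every $C$. Above the threshold, the algorithm succeeds from every start. Below it, there are instances on which it fails from its default start. Dividing by group size helps exactly when $C>s(1-p_{\min}/p_{\max})$.

- We prove a lower bound for all methods that descend the least-squares loss from that start by exchanges of at most $C$ groups. A centered score attains it for every $C$. The case $C=s$ gives the threshold of exhaustive BGSS.

- We show that accepting exchanges by residual variance removes the cost of unequal sizes. Single exchanges then succeed in polynomial time with $(1+\alpha)sp_{\max}$ observations, for any fixed $\alpha>0$. No estimator works uniformly with $(s-1)p_{\max}$.

### 1.1 Organization

Section 2 defines the algorithms, and Section 3 states the results. Section 4 evaluates the thresholds in an example, and Section 5 concludes. All proofs are in the appendix.

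### 1.2 Notations

All sizes satisfy $p_{\min}\le p_j\le p_{\max}$. Put $\Delta=p_{\max}-p_{\min}$ and $t^2=p_{\max}/p_{\min}$. Let $A^*$ be the set of relevant groups and $b_j=\|\beta_j^*\|^2$. For a set $D$ of groups, write $\#D=\sum_{j\in D}p_j$ and $b(D)=\sum_{j\in D}b_j$, and sum other quantities indexed by groups in the same way. Let $H_D$ be the projection onto the columns of $X_D$.

For a selected set $A$, let $\hat\beta$ be the least-squares fit, $r$ its residual and $\mathrm{RSS}(A)=\|r\|^2$. Define

$$N=n-\#A,\qquad \rho=\sigma^2+b(A^*\setminus A),\qquad \lambda=\rho/N,\qquad \hat\lambda=\mathrm{RSS}(A)/N^2,$$

where $\sigma^2$ is the noise variance. We add the set as a subscript when needed.

## 2 Methodology

### 2.1 Three rankings

Given $A$, define the scores

$$z_j=\frac{\|X_j\hat\beta_j\|^2}{n}\quad(j\in A),\qquad z_j=\frac{n\|H_jr\|^2}{N^2}\quad(j\notin A).\tag{1}$$

After groupwise orthonormalization, these are the squared primal and dual norms used by GSplicing. The dual norms carry an extra common factor $(n/N)^2$, which does not change their order. We consider three rankings:

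- *normalized*, by $z_j/p_j$, as in Zhang et al. [2021];
- *unnormalized*, by $z_j$, as in Zhang et al. [2023];
- *centered*, by $z_j-\hat\lambda p_j$, a correction in the spirit of Mallows [1973].

The *screening set* consists of the $s$ highest-ranked groups at $A=\emptyset$. It is the default start of both forms of GSplicing.

### 2.2 Two acceptance criteria

GSplicing judges a set by the loss $L(A)=\mathrm{RSS}(A)/(2n)$. We also use the residual variance $V(A)=\mathrm{RSS}(A)/N$, the classical criterion of Theil [1961].

**Algorithm 1** Group splicing with model size $s$

**Require:** a ranking, a criterion $\Phi\in\{L,V\}$, a maximum exchange size $1\le C\le s$, a tolerance $\pi\ge0$, and an initial set $A$ of $s$ groups.

1. Rank the groups in $A$ and, separately, those outside $A$.
2. For $c=C,\dots,1$, form $A_c$ by exchanging the $c$ lowest groups in $A$ for the $c$ highest outside it. As soon as $\Phi(A)-\Phi(A_c)>\pi$, set $A\leftarrow A_c$ and return to step 1.
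3. If no exchange is accepted, stop.

**Ensure:** $A$.

The mechanism behind our results is visible in two approximations, made precise in Lemma 2:

$$z_j\approx b_j+\lambda p_j,\qquad \mathrm{RSS}(A)\approx N\rho .$$

Dividing by $p_j$ equalizes the baseline term, but it orders the relevant groups by signal per variable. A small relevant group may then be offered in place of a large irrelevant one. The loss can reject this exchange, because the large group absorbs more residual by chance than the small group explains. Centering equalizes the baseline and keeps the order of the $b_j$. Using $V$ removes the reward for size from the acceptance step as well.

## 3 Theoretical properties

Fix $\alpha\in(0,1/2)$, $t_0\ge1$ and $\nu\ge0$. Below, $K$ is a sufficiently large constant. It and the constants in $O(\cdot)$ depend only on $\alpha$ and $t_0$, and on $\nu$ when (C5) is assumed.

The first two conditions specify the model.

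**(C1)** The entries of $X$ are i.i.d. $\mathcal N(0,1)$, and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma\ge0$.

**(C2)** The vector $\beta^*$ is fixed, $|A^*|=s\le J/2$, and $b_j\ge\vartheta p_j/p_{\min}$ for all $j\in A^*$, where $\vartheta>0$.

Condition (C2) bounds the mean squared coefficient of each relevant group from below. No upper bound is imposed. The next two conditions concern the dimensions.

**(C3)** $t\le t_0$ and $n\ge(1+\alpha)sp_{\max}$.

**(C4)** With $\delta=\max\{\sqrt{\log J/p_{\min}},\,1/\sqrt s\}$,

$$\omega:=\delta\Big(1+\frac{\sigma^2p_{\max}}{n\vartheta}\Big)\le\frac1K .$$

Condition (C3) gives $N\ge\alpha n/2$ for every set of $s$ groups. Condition (C4) requires $s$ and $p_{\min}/\log J$ to be large, and the signal to be detectable. When $s\log J\ge p_{\min}$, its signal requirement is $\vartheta\gtrsim\sigma^2\sqrt{p_{\max}\log J}/n$, the order found by Butucea et al. [2021] for long groups in the Gaussian sequence model.

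The last condition is needed only for the failure results.

**(C5)** $\sigma^2\le\nu s\vartheta$ and $J\ge s^K$.

Define $n_0=sp_{\max}+\Delta\sigma^2/\vartheta$. The thresholds of the normalized, unnormalized and centered rankings are

$$n_{\rm nor}=n_0+t^2(s-C)\Delta,\qquad n_{\rm unn}=n_0+s\Delta,\qquad n_{\rm cen}=n_0+(s-C)\Delta.\tag{2}$$

We write $n^*$ for the threshold of the ranking in use.

### 3.1 Support recovery

**Theorem 1.** *Assume (C1)–(C4). Use any of the three rankings, with $\Phi=L$ and $0\le\pi<\alpha\vartheta/16$. If $n\ge(1+\alpha)n^*$, then with probability at least $1-1/J$, Algorithm 1 returns $A^*$ from every initial set, and $A^*$ is the unique minimizer of $L$ among sets of $s$ groups.*

Theorem 1 covers the default $C=2$. Its noise term is $\Delta\sigma^2/\vartheta$, whereas the signal condition of Zhang et al. [2021] requires $n\gg sp_{\max}\log(nJ)/\vartheta$ at a fixed noise level.

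### 3.2 Sharpness and optimality

**Theorem 2.** *Assume (C1) and (C3)–(C5), and let $1\le C\le s$. In each case below, there are group sizes in $\{p_{\min},p_{\max}\}$ and a vector $\beta^*$ satisfying (C2) for which the conclusion holds with probability $1-O(1/s)$.*

*(i) Suppose $n\le(1-\alpha)n_{\rm cen}$. Let $A^0,A^1,\dots$ be any sequence of sets of $s$ groups that starts at a screening set and satisfies $|A^{l+1}\setminus A^l|\le C$ and $L(A^l)\le L(A^0)$ for all $l$. Then every $A^l$ contains at most $\alpha s$ relevant groups.*

*(ii) Choose any of the three rankings and suppose $n\le(1-\alpha)n^*$. Then Algorithm 1, with $\Phi=L$, any $\pi\ge0$ and the screening set as its start, returns at most $\alpha s$ relevant groups.*

Thus all three thresholds in (2) are sharp. Part (i) allows exchanges to be chosen in any way, even with knowledge of $A^*$. Hence no rule for proposing exchanges has a lower threshold than centering. Taking $C=s$ in Theorem 1 and Theorem 2(i) gives the following.

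**Corollary 1.** *Assume (C1) and (C3)–(C5). If $n\ge(1+\alpha)n_0$, exhaustive BGSS with model size $s$ selects $A^*$ with probability at least $1-1/J$ on every instance satisfying (C2). If $n\le(1-\alpha)n_0$, then on some such instance it selects at most $\alpha s$ relevant groups with probability $1-O(1/s)$.*

Normalized splicing therefore matches exhaustive search when $C=s$, while larger exchanges do not improve the unnormalized threshold at all. For $\Delta>0$, we have $n_{\rm nor}<n_{\rm unn}$ exactly when $C>s(1-t^{-2})$. Without noise,

$$n_{\rm nor}=Cp_{\max}+(s-C)\frac{p_{\max}^2}{p_{\min}},\qquad n_{\rm unn}=s(2p_{\max}-p_{\min}).$$

### 3.3 Adjusted acceptance and polynomial complexity

**Theorem 3.** *Assume (C1)–(C4). Use the normalized or centered ranking, with $\Phi=V$, any $C$, and $0\le\pi<\vartheta/2$. With probability at least $1-1/J$, Algorithm 1 returns $A^*$ from every initial set. On the same event, if $C=1$, the number of iterations is*

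$$O\big(s\log(\|\beta^*\|^2/\vartheta)+n/p_{\max}\big).$$

When $\sigma^2\le\nu s\vartheta$ and $\delta$ is small enough, the only requirement on $n$ is $n\ge(1+\alpha)sp_{\max}$. This is below $n_0$ for small $\alpha$ whenever $\Delta\asymp p_{\max}$ and $\sigma^2\asymp s\vartheta$. It cannot be improved over the class (C2).

**Proposition 1.** *Assume (C1), $J\ge 2s$ and $n\le(s-1)p_{\max}$, and let all groups have size $p_{\max}$. Every estimator $\hat A$ satisfies $\sup P(\hat A\ne A^*)\ge1/2$, where the supremum is over $\beta^*$ satisfying (C2).*

## 4 Numerical illustration

Table 1 evaluates the thresholds for $p_{\max}=5p_{\min}$ and $\sigma^2=s\vartheta$. These are values of the formulas, not simulation results. Without noise, subtract $0.8$ from the first four rows.

**Table 1:** Thresholds in units of $sp_{\max}$.

| Method | $C=o(s)$ | $C=s/2$ | $C=s$ |
|---|---|---|---|
| Normalized, $\Phi=L$ | 5.8 | 3.8 | 1.8 |
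| Unnormalized, $\Phi=L$ | 2.6 | 2.6 | 2.6 |
| Centered, $\Phi=L$ | 2.6 | 2.2 | 1.8 |
| Exhaustive BGSS | 1.8 | 1.8 | 1.8 |
| Normalized or centered, $\Phi=V$ | 1 | 1 | 1 |

## 5 Conclusion

For large Gaussian groups, unequal sizes impose three separate costs on group splicing. The least-squares objective costs $\Delta\sigma^2/\vartheta$ observations beyond the information limit. Restricting the exchange size costs a further $(s-C)\Delta$. Ranking adds $(t^2-1)(s-C)\Delta$ if scores are normalized and $C\Delta$ if they are not. Centering removes the last cost, and combining it with the residual variance criterion removes all three.

These results assume a known model size and independent predictors. They do not cover groups of size $O(\log J)$, and the failure results do not cover the warm-started sequential version of GSplicing.

## A Proof

Constants in $O(\cdot)$ do not depend on $K$, which is chosen last. Note that $\delta\le1/K$ and $s\ge K^2$. We use three standard bounds, each valid with probability at least $1-2e^{-x}$:

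- a standard normal variable has square at most $2x$;
- $|\chi_k^2-k|\le2\sqrt{kx}+2x$ [Laurent and Massart, 2000];
- the singular values of a standard Gaussian $k\times l$ matrix, $k\ge l$, lie within $\sqrt l+\sqrt{2x}$ of $\sqrt k$ [Davidson and Szarek, 2001].

For a set $A$ of $s$ groups, write $M=A^*\setminus A$, $F=A\setminus A^*$ and $m=|M|=|F|$. Put $z_j^\circ=\|\hat\beta_j\|^2$ for $j\in A$ and $z_j^\circ=\|X_j^\top r\|^2/N^2$ for $j\notin A$. Call $D$ *one-sided* if $D\subseteq A$ or $D\cap A=\emptyset$.

### A.1 Scores at a fixed set

**Lemma 1.** *Assume (C1)–(C4). Fix $A\ne A^*$, an integer $1\le\ell\le s$ and a one-sided $D$ with $|D|\le\ell$. With probability at least $1-6J^{-7\ell}$,*

$$z^\circ(D)=b(D)+\lambda\#D+O(\delta)\big(b(D)+\ell\lambda p_{\max}\big).$$

**Proof.** The vector $e=y-X_A\beta_A^*$ is $\mathcal N(0,\rho I_n)$ and independent of $X_A$. Since $r=(I-H_A)e$,

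$$e^\top r=\|r\|^2=\rho\chi_N^2.\tag{3}$$

Let $u$ be a unit vector parallel to $\beta_D^*$, chosen arbitrarily if $\beta_D^*=0$. We claim that $z^\circ(D)$ is distributed as

$$\big\|a_1\beta_D^*+a_2\sqrt\lambda\,(g-\zeta\langle g,u\rangle u)\big\|^2,\tag{4}$$

where $g\sim\mathcal N(0,I_{\#D})$, $\zeta\in[0,1]$, and $a_1,a_2$ are given below.

Suppose $D\subseteq A$. The error $\hat\beta_A-\beta_A^*=(X_A^\top X_A)^{-1}X_A^\top e$ is spherically symmetric. For a fixed unit vector $v$, the variable $1/(v^\top(X_A^\top X_A)^{-1}v)$ is $\chi^2_{N+1}$. So the squared norm of the error is $\rho\chi^2_{\#A}/\chi^2_{N+1}$, with independent numerator and denominator. This gives (4) with $a_1=1$, $a_2^2=N/\chi_{N+1}^2$ and $\zeta=0$.

Suppose $D\cap A=\emptyset$. Gaussian conditioning gives $X_D=e\beta_D^{*\top}/\rho+Z\Sigma^{1/2}$, where $\Sigma=I-\beta_D^*\beta_D^{*\top}/\rho$ and $Z$ is standard Gaussian and independent of $(e,X_A)$. By (3), $X_D^\top r=\chi_N^2\beta_D^*+\|r\|\Sigma^{1/2}g$. This gives (4) with $a_1=a_2^2=\chi_N^2/N$.

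Take $x=7\ell\log J\le7\delta^2\ell p_{\min}$. With the stated probability, $a_1$ and $a_2$ are $1+O(\delta)$, $\|g\|^2=\#D+O(\delta\ell p_{\max})$, and $\langle g,u\rangle^2=O(\delta^2\ell p_{\max})$. The cross term in (4) is then $O(\delta)\sqrt{b(D)\ell\lambda p_{\max}}$. Expanding the square proves the lemma. ∎

### A.2 Uniform estimates

**Lemma 2.** *Assume (C1)–(C4). There is a constant $\eta_0>0$ such that, with probability at least $1-1/J$, the following hold for all sets $A$ of $s$ groups.*

*(i) $\mathrm{RSS}(A)=(1+O(\delta))N\rho$, and hence $\hat\lambda=(1+O(\delta))\lambda$.*

*(ii) For every one-sided $D$ with $|D|\le m$,*
$$z(D)=b(D)+\lambda\#D+O(\delta)\big(b(D)+m\lambda p_{\max}\big).$$

*(iii) If $A'$ arises by exchanging $R\subseteq A$ for $B\subseteq A^c$, where $|R|=|B|=c\le\eta_0s$, then*
$$\big|\mathrm{RSS}(A')-\mathrm{RSS}(A)-N(z(R)-z(B))\big|\le O\big(\delta+\sqrt{c/s}\big)\,N\,(z(R)+z(B)).$$

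**Proof.** Part (i) follows from (3), with $x=2s\log J$ and a union bound over at most $J^s$ sets.

Taking $x=3\log J$ shows that all singular values of all $X_j$ are $(1+O(\delta))\sqrt n$. Hence $z_j=(1+O(\delta))z_j^\circ$ for every $A$ and $j$. For a given $m\ge1$ there are at most $J^{2m}$ sets $A$ and at most $J^{2m}$ sets $D$. Lemma 1 with $\ell=m$ gives (ii).

For (iii), let $\tilde X=(I-H_{A\setminus R})X$. We have $(I-H_{A\setminus R})y=r+\tilde X_R\hat\beta_R$ and $X_A^\top r=0$, so

$$\mathrm{RSS}(A')-\mathrm{RSS}(A)=\min_v\big\{\|\tilde X_R\hat\beta_R-\tilde X_Bv\|^2-2v^\top X_B^\top r\big\}.$$

Given $X_{A\setminus R}$, the matrix $\tilde X_{R\cup B}$ is, in suitable coordinates, standard Gaussian with $N+\#R$ rows and at most $2cp_{\max}$ columns. Take $x=3s\log J$ and a union bound over at most $J^{2s}$ pairs $(A,A')$. All its squared singular values then lie in $[(1-\gamma)N,(1+\gamma)N]$, where $\gamma=O(\delta+\sqrt{c/s})$. For small $\eta_0$ we have $\gamma\le1/2$. The minimum therefore lies between the two values

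$$(1\pm\gamma)Nz^\circ(R)-\frac{Nz^\circ(B)}{1\pm\gamma},$$

which proves (iii). The total failure probability is at most $4J^{-s}+2J^{-2}+12J^{-3}\le1/J$. ∎

### A.3 Proof of Theorem 1

Work on the event of Lemma 2. We show that every $A\ne A^*$ has an exchange $A_c$, $c\le C$, that lowers RSS by at least $\alpha n\vartheta/8$. Then $A$ is neither a stopping point nor a minimizer. The algorithm terminates because the loss strictly decreases, so this proves the theorem.

For the normalized ranking put $w_j=p_j/p_{\min}$ and $\kappa=t^2$. For the other two put $w_j=\kappa=1$. Thus $1\le w_j\le\kappa$. Let $a=b(M)/w(M)$. By (C2)–(C4),

$$a\ge\vartheta,\qquad \rho\le a(\sigma^2/\vartheta+\kappa m),\qquad \delta(a+\lambda p_{\max})=O(\omega a).\tag{5}$$

Write $n^*=sp_{\max}+\Delta Q$. Here $Q=\sigma^2/\vartheta+s$ for the unnormalized ranking, and $Q=\sigma^2/\vartheta+\kappa(s-C)$ otherwise. The assumption on $n$ gives

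$$N-\Delta Q\ge n-n^*\ge\alpha n/2.\tag{6}$$

The normalized and centered rankings order groups by $f_j/w_j$, where $f_j=z_j-\lambda p_j$ and $f_j=z_j-\hat\lambda p_j$, respectively. In both cases Lemma 2 gives, for one-sided $D$ with $|D|\le m$,

$$f(D)=b(D)+O(\delta)\big(b(D)+m\lambda p_{\max}\big).\tag{7}$$

*Step 1: a single exchange.* Let $A_1$ exchange $i$ for $j$. For the normalized and centered rankings, $f_i/w_i\le f(F)/w(F)$ and $f_j/w_j\ge f(M)/w(M)$. By (5) and (7),

$$z_i\le\lambda p_i+O(\omega a),\qquad z_j\ge\lambda p_j+a-O(\omega a).$$

Lemma 2(iii) with $c=1$ now yields

$$\mathrm{RSS}(A)-\mathrm{RSS}(A_1)\ge N\big(a-\lambda(p_i-p_j)-O(\omega a)\big).\tag{8}$$

For the unnormalized ranking, $z_i\le z(F)/m$ and $z_j\ge z(M)/m$. These give (8) with $\Delta$ in place of $p_i-p_j$. In all three cases, (5) implies

$$\mathrm{RSS}(A)-\mathrm{RSS}(A_1)\ge a\big(N-\Delta(\sigma^2/\vartheta+\kappa m)-O(\omega n)\big).\tag{9}$$

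By (6), this settles the unnormalized ranking.

For the other two, let $c=\min(m,C)$, so that $m-c\le s-C$. If $\kappa c\Delta\le\alpha n/4$, the right side of (9) is at least $an(\alpha/4-O(\omega))\ge\alpha n\vartheta/8$.

*Step 2: a large exchange.* Suppose instead that $\kappa c\Delta>\alpha n/4$. Since $\Delta Q\le n$ and $\Delta s\le n$, both $Q/c$ and $s/c$ are $O(1)$. The error in (7) is $O(\delta)(b(D)+\rho)$. Let $A_c$ exchange $R$ for $B$.

First, little signal is removed. Put $R_1=R\cap A^*$. As $|F\setminus R|=m-c+|R_1|$, we can match each $i\in R_1$ to a distinct $i'\in F\setminus R$. The ranking gives $f_i\le\kappa\max(f_{i'},0)$. The partners with $f_{i'}>0$ form a one-sided set of irrelevant groups, so (7) gives $f(R_1)\le O(\delta\rho)$. Applying (7) to $R_1$ gives $b(R_1)=O(\delta\rho)$.

Next, split $M\setminus B$ into $M_1$ and $M_2$, with $|M_1|=|B\setminus M|$ and $|M_2|=m-c$. Matching $M_1$ to the higher-ranked irrelevant groups in $B\setminus M$ gives $b(M_1)=O(\delta\rho)$ in the same way.

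Let $q=b(M\setminus M_2)$. Then $q\ge c\vartheta$ and $q\ge b(B)$. Every $j\in M_2$ has $f_j/w_j\le f(B)/w(B)$, and $w(M_2)/w(B)\le\kappa(m-c)/c$. By (7),

$$b(M_2)\le\kappa(m-c)q/c+O(\delta\rho).$$

Since $\sigma^2\le(q/c)\sigma^2/\vartheta$, it follows that

$$\rho-q=\sigma^2+b(M_2)\le qQ/c+O(\delta\rho).$$

In particular, $\rho=O(q)$. Also $\rho_{A_c}=\rho-q+b(M_1)+b(R_1)$ and $N_{A_c}\le N+c\Delta$. Lemma 2(i) and (6) give

$$\begin{aligned}\mathrm{RSS}(A)-\mathrm{RSS}(A_c)&\ge Nq-c\Delta(\rho-q)-O(\delta n\rho)\\&\ge q\big(N-\Delta Q-O(\delta n)\big)\ge\alpha n\vartheta/8.\qquad∎\end{aligned}$$

### A.4 The screening set

The instances for Theorem 2 contain one very strong group, which hides the other relevant groups from screening.

**Lemma 3.** *Assume (C1)–(C5). Let group 1 be relevant, and let it and all irrelevant groups have size $p_{\max}$. Fix the direction of $\beta_1^*$ and all other coefficients. If $b_1$ is large enough, the following hold with probability $1-O(1/s)$.*

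*(i) The three screening sets coincide and consist of group 1 and $s-1$ irrelevant groups.*

*(ii) At this set, $z_j=b_j+\lambda p_j+O(\delta)(b_j+\lambda p_{\max})$ for every $j\ne1$.*

**Proof.** Let $v=X_1\beta_1^*/\|X_1\beta_1^*\|$ and $U_j=\|H_jv\|^2$. As $b_1\to\infty$, $y/\|y\|\to v$ almost surely. The three screening rankings thus eventually agree with those by $U_j/p_j$, $U_j$ and $U_j-p_j/n$, which almost surely have no ties. It suffices to study these limits.

We have $U_1=1$. The other $U_j$ are independent and distributed as $\xi/(\xi+\xi')$, with independent $\xi\sim\chi^2_{p_j}$ and $\xi'\sim\chi^2_{n-p_j}$. Write $p=p_{\max}$. By the chi-square bound, with probability $1-O(1/s)$,

$$nU_j/p_j\le2\quad(j\ne1),\qquad nU_j/p_j\le1+h/2\quad(j\in A^*\setminus\{1\}),$$

where $h=K_1\sqrt{\log s/p}\le1$ and $K_1=O(1)$.

The $\chi_p^2$ density $\varphi$ satisfies $\varphi(p)\asymp p^{-1/2}$ by Stirling's formula, and

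$$\frac{\varphi(p+u)}{\varphi(p)}=(1+u/p)^{p/2-1}e^{-u/2}\ge\tfrac13e^{-u^2/(4p)}\qquad(0\le u\le2p).$$

Integrate over $hp\le u\le hp+\sqrt p$. For an irrelevant group, the events $\xi\ge(1+h)p$ and $\xi'\le n-p$ then occur together with probability at least a constant times $s^{-K_1^2/2}$. When they do,

$$nU_j/p\ge\frac{1+h}{1+hp/n}>1+h/2 .$$

The number of such groups is binomial, with mean at least $2s$ because $J\ge s^K$. By Chebyshev's inequality it is at least $s$ with probability $1-O(1/s)$. In all three rankings, these groups outrank every relevant group except group 1, which comes first. So each screening set equals the set $\hat A$ formed by group 1 and the $s-1$ irrelevant groups with the largest $U_j$. This proves (i).

For (ii), we must handle the dependence of $\hat A$ on $X$. For $j\ne1$ let $W_j=(I-H_1)X_j$. For $A\ni1$, define $\tilde z_j$ by (1), replacing $X_j$ by $W_j$ and $H_j$ by the projection onto its span. The residual $r$ and the vectors $W_j\hat\beta_j$ depend on the irrelevant groups only through the spans of their $W_j$. The same is therefore true of all $\tilde z_j$.

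Condition on $\varepsilon$ and the relevant groups. For irrelevant $j$, orthogonal maps that fix the columns of $X_1$ preserve the law of $X_j$ and the value of $U_j$. They act transitively on the possible spans of $W_j$, so that span is independent of $U_j$. The conditional law of $\hat A$ is uniform on its possible values. Hence $\hat A$ is independent of the whole family of scores $\tilde z$.

With probability $1-O(1/J)$, all singular values of $X_j$ and $W_j$, $j\neq 1$, are $(1+O(\delta))\sqrt n$. Since $W_j^\top r=X_j^\top r$, the scores $z_j$, $z_j^\circ$ and $\tilde z_j$ then agree up to factors $1+O(\delta)$. At any fixed possible value of $\hat A$, Lemma 1 with $\ell=1$ and a union bound over $j$ give the estimate in (ii) for $\tilde z$, with probability $1-O(1/J)$. By independence it holds for $\tilde z$ at $\hat A$, and hence for $z$. ∎

### A.5 Proof of Theorem 2

Choose a small constant $\eta\le\min(\alpha/8,\eta_0)$, and then choose $K$. Both instances below have the form in Lemma 3, and we work on the events of Lemmas 2 and 3. Let $A^0$ be the screening set and $N_0=n-sp_{\max}$. For large $b_1$, Lemma 2(i) shows that every set omitting group 1 has larger loss than $A^0$. Only sets containing group 1 need be considered.

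*First instance.* Give the other $s-1$ relevant groups size $p_{\min}$ and $b_j=\vartheta$. Put $\rho_0=\sigma^2+(s-1)\vartheta=O(s\vartheta)$. A set containing $k$ of these groups has $N=N_0+k\Delta$ and $\rho=\rho_0-k\vartheta$. Therefore

$$N\rho-N_0\rho_0=k\vartheta\,\psi(k),\qquad \psi(k)=n_{\rm unn}-n-(k+1)\Delta .$$

The error in Lemma 2(i) is $O(\delta ns\vartheta)$. Hence

$$k>\eta s\ \text{ and }\ \psi(k)\ge\alpha n/2\quad\Longrightarrow\quad L(A)>L(A^0).\tag{10}$$

Suppose $n\le(1-\alpha)n_{\rm cen}$. Since $n_{\rm cen}=n_{\rm unn}-C\Delta$ and $s\Delta\le n$, we have $\psi(k)\ge\alpha n/2$ for all $k\le C+\eta s$. A sequence as in part (i) starts at $k=0$ and raises $k$ by at most $C$ per step. By (10), it never has $k>\eta s$. As $1+\eta s\le\alpha s$, this proves (i). It also proves (ii) for the centered ranking, and for the normalized ranking when $C=s$.

Now use the unnormalized ranking with $n\le(1-\alpha)n_{\rm unn}$. Then $\psi(k)\ge\alpha n/2$ for $k\le2\eta s$. By (10), it suffices to show that no proposal from a set with $k\le\eta s$ adds more than $\eta s$ relevant groups. At such a set,

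$$\lambda\Delta-\vartheta=\vartheta\psi(2k)/N\ge\alpha\vartheta/2 .$$

Suppose the added set $B$ has relevant part $D$ with $|D|>\eta s$. Choose $|D|$ irrelevant groups outside $A\cup B$, forming a set $D'$. The ranking requires $z(D)\ge z(D')$. But $|D|\le m$, so Lemma 2(ii) gives

$$z(D')-z(D)=|D|(\lambda\Delta-\vartheta)+O(\delta s\vartheta)>0,$$

a contradiction.

*Second instance.* It remains to treat the normalized ranking with $C\le s-1$ and $n\le(1-\alpha)n_{\rm nor}$. Besides group 1, take $C$ relevant groups of size $p_{\min}$ with $b_j=\vartheta':=(1+\eta)\vartheta$, and $s-1-C$ of size $p_{\max}$ with $b_j=t^2\vartheta$. At $A^0$,

$$\rho=\sigma^2+C\vartheta'+(s-1-C)t^2\vartheta=O(s\vartheta),\qquad \lambda p_{\max}=O(\vartheta).$$

By Lemma 3(ii), $z_j=b_j+\lambda p_j+O(\delta\vartheta)$ for $j\ne1$. Thus $p_{\min}(z_j/p_j-\lambda)$ is within $O(\delta\vartheta)$ of $\vartheta'$ for small relevant groups, of $\vartheta$ for large relevant groups, and of $0$ for irrelevant groups. Every proposal that keeps group 1 therefore exchanges a set $R$ of $c$ large irrelevant groups for a set $B$ of $c$ small relevant groups.

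For $0\le c\le C$,

$$\Delta(\rho-c\vartheta')-N_0\vartheta'\ge\vartheta\big(n_{\rm nor}-n-t^2\Delta-\eta n\big)\ge\alpha n\vartheta/2.\tag{11}$$

The exchange raises $N\rho$ by $c$ times the left side of (11). If $c>\eta s$, this exceeds the error $O(\delta ns\vartheta)$ in Lemma 2(i), so the loss increases.

If $c\le\eta s$, use

$$N_0(z(R)-z(B))=c(\Delta\rho-N_0\vartheta')+O(\delta cn\vartheta),\qquad z(R)+z(B)=O(c\vartheta).$$

By (11) and Lemma 2(iii), RSS increases by at least $cn\vartheta(\alpha/2-O(\delta+\sqrt\eta))$. The implied constant does not depend on $\eta$, so this is positive for our choices of $\eta$ and $K$. All proposals are rejected, and the algorithm returns $A^0$. ∎

### A.6 Proof of Theorem 3

Work on the event of Lemma 2, with the notation of Section A.3. Inequality (8) was derived without using $n\ge(1+\alpha)n^*$. For $A\ne A^*$, since $N_{A_1}=N+p_i-p_j$,

$$N_{A_1}\big(V(A)-V(A_1)\big)=\mathrm{RSS}(A)-\mathrm{RSS}(A_1)+N\hat\lambda(p_i-p_j)\ge Na(1-O(\omega)).$$

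As $N_{A_1}/N=1+O(1/s)$, we obtain

$$V(A)-V(A_1)\ge\frac a2\ge\frac12\max\Big\{\vartheta,\frac{b(M)}{t^2s}\Big\}.\tag{12}$$

So the algorithm can stop only at $A^*$, which uniquely minimizes $V$.

Let $C=1$ and $G=V(A)-V(A^*)$. By (12), $G\ge\vartheta/2$ unless $A=A^*$. By Lemma 2(i), $G\le2b(M)+G_0$, where $G_0=O(\delta\sigma^2)=O(n\vartheta/p_{\max})$.

While $G\ge2G_0$, we have $G\le4b(M)\le4\|\beta^*\|^2$, and each step multiplies $G$ by at most $1-1/(8t^2s)$. This phase lasts $O(s\log(\|\beta^*\|^2/\vartheta))$ steps. Afterwards, (12) leaves at most $4G_0/\vartheta=O(n/p_{\max})$ steps. ∎

### A.7 Proof of Proposition 1

Let $S=\{1,\dots,s-1\}$ and draw $\beta_S^*\sim\mathcal N(0,\tau^2I)$. Let the last relevant group be $j=s$ or $j=s+1$, with a fixed coefficient satisfying (C2). Given $X$,

$$y\sim\mathcal N\big(X_j\beta_j^*,\ \tau^2X_SX_S^\top+\sigma^2I_n\big).$$

Since $\#S\ge n$, the matrix $X_SX_S^\top$ is almost surely invertible. As $\tau\to\infty$, the total variation distance between the two conditional laws tends to zero. By dominated convergence, the same holds for the two laws of $(X,y)$. The error probability of any estimator, averaged over the two cases, is thus at least $1/2-o(1)$. The drawn vector satisfies (C2) with probability tending to one, which proves the claim. ∎

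## References

C. Butucea, E. Mammen, M. Ndaoud and A. B. Tsybakov. Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042, 2021.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

D. L. Donoho, I. Johnstone and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory*, 59(6):3396–3433, 2013.

D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *The Annals of Statistics*, 50(2):880–903, 2022.

H. Hazimeh, R. Mazumder and P. Radchenko. Grouped variable selection with discrete optimization: computational and statistical perspectives. arXiv:2104.07084, 2021.

J. Huang and T. Zhang. The benefit of group sparsity. *The Annals of Statistics*, 38(4):1978–2004, 2010.

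P. Jain, A. Tewari and I. S. Dhillon. Orthogonal matching pursuit with replacement. arXiv:1106.2774, 2011.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics*, 28(5):1302–1338, 2000.

C. L. Mallows. Some comments on $C_p$. *Technometrics*, 15(4):661–675, 1973.

M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679, 2009.

H. Theil. *Economic Forecasts and Policy*. North-Holland, second edition, 1961.

R. Thompson and F. Vahid. Group selection and shrinkage: structured sparsity for semiparametric additive models. arXiv:2105.12081, 2021.

Y. Zhang, J. Zhu, J. Zhu and X. Wang. Certifiably polynomial algorithm for best group subset selection. arXiv:2104.12576, version of April 2021.

Y. Zhang, J. Zhu, J. Zhu and X. Wang. A splicing approach to best subset of groups selection. *INFORMS Journal on Computing*, 35(1):104–119, 2023.

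J. Zhu, C. Wen, J. Zhu, H. Zhang and X. Wang. A polynomial algorithm for best-subset selection problem. *Proceedings of the National Academy of Sciences*, 117(52):33117–33123, 2020.

J. Zhu, J. Zhu, Z. Wang, B. Tang, X. Wang and H. Lin. Sparsity-constraint optimization via splicing iteration. arXiv:2406.12017, 2024.
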